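# On the Critical Fault Rate of the MPA Problem in Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagnostic reasoning commonly relies on faults being rare. We determine, up to a constant factor, how rare they must be for a maximum probability assignment, or *MPA*, to be computable in polynomial time. We consider networks of $n$ binary variables in which each unobserved variable departs from its normal value with probability at most $\varepsilon$, and each variable interacts with at most $d$ others, for fixed $d$. The treewidth and the tables of the observed variables are arbitrary, and the observations are drawn from the network itself. For $\varepsilon\le(22d)^{-3}$, an exact MPA is found in polynomial time with high probability. For $\varepsilon= Cd^{-3}$, with $C$ an absolute constant and $d$ large, no polynomial algorithm comes within a factor $2^{n^{1-\xi}}$ of the optimum with probability $\frac12$, for any fixed $\xi>0$, unless NP = RP. Posterior probabilities, in contrast, can be approximated in polynomial time with high probability up to $\varepsilon=(11d)^{-2}$.

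## 1 INTRODUCTION

Methods for diagnosis usually assume that most components of a system work properly. They examine explanations with few faults first, and hope to stop early. In a large system, however, even a small fault probability per component produces many faults. It is then no longer evident that the rarity of faults is of any computational use.

Probabilistic networks allow this issue to be studied precisely. The best explanation in such a network is a maximum probability assignment, or MPA, to the unobserved variables. Finding one is NP-hard, as was shown by S. Shimony [1], and so is approximating one [2]. H. Bodlaender, F. van den Eijkhof and L. van der Gaag showed that the numbers in a network can make up for an unfavourable topology: for fixed $p$, an assignment with joint probability at least $p$ can be found in linear time [3]. With a constant fault probability per component, however, all assignments have exponentially small probability, and their result does not apply. D. Poole's average-case analysis of search with extreme probabilities likewise concerns systems with few expected faults [4].

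In this paper, we ask at which constant fault *rate* the MPA problem becomes intractable. We let the network be arbitrary and draw the observations from its own distribution. The answer depends on the degree $d$ of the network, which for the common two-layer networks is the maximum degree of the moral graph. For binary variables and fixed $d$, we prove the following.

- At a fault rate of $Cd^{-3}$, with $C$ an absolute constant and $d$ large, an MPA cannot even be approximated in polynomial time, unless NP = RP. This holds for two-layer networks with independent faults.
- At fault rates up to $(22d)^{-3}$, an exact MPA is found in polynomial time with high probability. The exponent of the running time tends to 1 as the rate tends to 0.
- At fault rates up to $(11d)^{-2}$, the posterior probability of every variable and the probability of the observations can be approximated in polynomial time with high probability.

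The critical rate of the MPA problem thus has order $d^{-3}$. Between the orders $d^{-3}$ and $d^{-2}$, approximate inference is easy while even approximate explanation is hard.

The closest earlier work comes from coding theory, where the observed variables are parity checks. A. Kovalev and L. Pryadko [5], and subsequently D. Gottesman [6], showed that at low noise a minimum-weight explanation differs from the true error in small clusters only. Y. Zhao, Y. Yuan and D. Liu recently obtained minimum-weight decoding of sparse codes in expected linear time below a constant noise rate, by local search [7]. For parity checks, the existence of some tractable constant rate is therefore their result. Our algorithm is also a local search, and its analysis extends the cluster argument to arbitrary tables. Our main contribution is to identify the order of the critical rate, for which the matching hardness result is essential. Hardness of randomly thinned worst-case instances has been studied for other problems in [8].

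Section 2 fixes our notation, and Section 3 defines the fault rate, the degree and the problem under study. The hardness result is proved in Section 4 and the matching algorithm is given in Section 5. Section 6 deals with posterior probabilities, and Section 7 concludes.

## 2 PRELIMINARIES

A *probabilistic network* $B$ consists of an acyclic digraph on $n$ variables and, for each variable $i$, a table of distributions conditional on its parents $\pi(i)$. All variables take the values *true* and *false*. We number them $1,\ldots,n$ in topological order. A full assignment $a$ has probability $\Pr(a)=\prod_i\Pr(a_i\mid a_{\pi(i)})$. As in [3], table entries are fractions of integers written in binary.

The variables are divided into an observed set $O$ and an unobserved set $X$. Given observations $a_O$, an *MPA* is an assignment $a_X$ that maximises $\Pr(a_X\wedge a_O)$. Following [3], we call the maximum the *MAP*. A network is *two-layer* if all of its arcs lead from $X$ to $O$.

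The symbol $\triangle$ denotes symmetric difference, and $\mathbb E$ denotes expectation. In an undirected graph, a set $K$ of vertices is *connected* if it induces a connected subgraph, and $N[K]$ consists of $K$ and its neighbours. We use the following standard bound throughout [6, Lemma 2]: in a graph of maximum degree at most $d$, at most $(ed)^{j-1}$ connected sets of size $j$ contain a given vertex.

## 3 DEFINITIONS

We first make precise what it means for faults to be rare.

**Definition 3.1** *Given values for its parents, the* normal value *of a variable $i\in X$ is its more probable value (false in case of a tie). The variable is* faulty *in a full assignment if it does not have its normal value. The* fault rate *of the network is the largest conditional probability of a non-normal value in the table of any $i\in X$.*

No condition is imposed on the observed variables. They may be deterministic, noisy-or gates, or anything else. Since a fault may change the normal values of other variables, our notion of degree takes such propagation into account.

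**Definition 3.2** *An arc $(j,i)$ with $i,j\in X$ is* decisive *if the normal value of $i$, as a function of its parents, depends on $j$. The* scope *$S_i$ of a variable $i$ consists of $i$, its parents, and all variables from which one of these can be reached along decisive arcs. The* interaction graph *$H$ joins two variables if they lie in a common scope. The* degree *of the network is the maximum degree of $H$.*

Without decisive arcs, and in particular for a two-layer network, $H$ is the moral graph.

**Definition 3.3** *An algorithm* solves the MPA$(d,\varepsilon)$ problem with error $\delta$ *if, for every network of degree at most $d$ and fault rate at most $\varepsilon$, it returns an MPA with probability at least $1-\delta$. The probability is taken over observations $a_O$ drawn from the network, and over the algorithm's own random choices, if any. The algorithm solves the problem* within a factor $f$ *if, instead of an MPA, it returns an $a_X$ with $\Pr(a_X\wedge a_O)\ge \mathrm{MAP}/f$.*

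Some assumption on the observations is unavoidable. Take a root with prior $0<\varepsilon<\frac12$ for each vertex of a cubic graph, and an observed disjunction for each edge. If all disjunctions are true, an MPA is a minimum vertex cover, however small $\varepsilon$ is. These observations are exponentially unlikely, though, so the example says nothing about Definition 3.3.

## 4 COMPLEXITY ABOVE THE CRITICAL RATE

Our reduction cannot choose the observations, and has to work with faults at random places. We use these faults to build large structures, called wires, in which only the parity of the number of faults matters. We then encode a covering problem that stays hard when the parities are random. Section 4.1 lists the ingredients, Section 4.2 gives the construct, and Section 4.3 analyses it.

### 4.1 Ingredients and constants

We use two known results.

a. There is a rational $\eta>0$ for which the following is NP-hard [9]. Given a graph $J$ of maximum degree 3 and an integer $r$, distinguish $\mathrm{vc}(J)\le r$ from $\mathrm{vc}(J)>(1+\eta)r$, where $\mathrm{vc}(J)$ is the minimum size of a vertex cover.

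b. There is an $h>0$ such that, for every $m$, one can construct in time polynomial in $m$ an *expander* on $m^2$ nodes [10, Section 8]. This is a simple graph of maximum degree at most 8 in which at least $hj$ edges leave every set of $j\le m^2/2$ nodes.

We fix integers $k\ge1$ and $\lambda\ge2$ with
$$(\tfrac23)^k\le\eta/24\qquad\text{and}\qquad 8e\cdot e^{-\lambda h}\le\tfrac14 .$$
These are absolute constants. Let $s$ be any fixed integer with $s\ge k$ and $s^2\ge4\lambda$, and put $\varepsilon=\lambda/s^3$. Note that $2s\varepsilon\le\frac12$.

### 4.2 A construct for the proof

Let $J$ be a graph of maximum degree 3 with $\nu$ vertices and at least one edge. We set
$$M=\lceil 8^{k+1}\nu\,\varepsilon^{-3k}\rceil,\qquad \Sigma=3k\,8^k\nu M,\qquad L=\lceil\log_4(16\Sigma)\rceil .$$
Let $Q$ be the smallest expander of the family above with at least $\Sigma\cdot8^{2L+1}$ nodes. Its size $|Q|$ is polynomial in $\nu$. We speak of the *nodes* and *links* of $Q$, and of the vertices and edges of $J$.

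*Wires and gates.* For each edge of $J$ we take $k$ disjoint copies of $Q$, called *wires*. For a vertex $u$, let $\Omega(u)$ be the set of the at most $3k$ wires of its incident edges. For each $u$ and each non-empty $T\subseteq\Omega(u)$, we create $M$ *gates of kind* $(u,T)$. Such a gate is given one node, called a *site*, in every wire of $T$. There are at most $\Sigma$ sites in all, and a ball of radius $2L$ has fewer than $8^{2L+1}$ nodes. We can therefore choose the sites greedily so that any two in the same wire are at distance more than $2L$.

*Rooms and cells.* Every node has one *room* for each set $\{i,j\}\subseteq\{1,\ldots,s\}$, where $i=j$ is allowed. Every gate has one *exit*. We further create *cells*, each of which has a type and a list of *options*.

- Every link carries $s^2$ cells, $s$ of each type $1,\ldots,s$. A cell of type $i$ has $2s$ options: the rooms $\{i,j\}$, $j=1,\ldots,s$, at either end of the link.
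- Every site carries one cell of type 1, called a *port*. It has $s+1$ options: the rooms $\{1,j\}$ at the site, and the exit of its gate.

Any two cells that can go to the same node thus have a room in common there.

*The network.* The unobserved variables of the network $B_J$ are roots, one for each option of each cell. Each is true with probability $\varepsilon$. There are three sorts of observed variable.

- Each cell has an *indicator*. Its parents are the options of the cell, and it is true if and only if exactly one of them is true. In that case the cell is *active*.
- Each room has an *alarm*, whose parents are the options that lead to the room. Its *penalty* is 2 if an odd number of them are true, and 0 otherwise.
- Each exit has an alarm, whose parents are the options that lead to the exit. Its penalty is 0 if none of them is true, 1 if all are true, and $6k+1$ otherwise.

An alarm with penalty $c$ is false with probability $(1-\tau)^c$, where $1/\tau$ equals $8(6k+1)$ times the number of alarms. Whatever the values of the roots, all alarms are then false with probability at least $\frac78$.

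The network is two-layer, has fault rate $\varepsilon$, and can be built in polynomial time. Each root has two children. A cell has at most $2s$ options, at most $16s+1$ options lead to a room, and at most $3k$ lead to an exit. The degree is therefore at most $18s+1\le 19s$.

### 4.3 The hardness result

Fix the observations. A link is *open* if it carries an active cell. A *component* is a connected component of the graph formed by the nodes and the open links of a wire. Each active cell belongs to the component of its link or site. A *placement* makes exactly one option of every active cell true, and all other roots false. We think of it as sending each active cell to a room or an exit.

The first lemma shows that a component responds to parity only. Its proof is the classical argument for pairing adjacent edges of a connected graph.

**Lemma 4.1** *Fix the set of active ports that are sent to their exits. The least total penalty of the rooms is then twice the number of components that have an odd number of remaining active cells.*

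**Proof.** A component with an odd number of remaining cells has a room with odd occupancy. This gives the lower bound.

For the upper bound, send each remaining port to its site, and each active link cell to either end of its link. Suppose that two nodes of a component both receive an odd number of cells. Take a path of open links between them, and on each link move one active cell to the other end. This changes the parity at these two nodes only. By repetition, at most one node per component is left with an odd number. At each node we now pair up the cells, and send a pair of types $i,j$ to room $\{i,j\}$. An unpaired cell goes to any of its rooms. Each odd component then has one odd room, and the other components have none. □

We call a component *small* if it has fewer than $L$ nodes, and *giant* if it has more than $|Q|/2$ nodes. A wire has at most one giant, and a small component contains at most one site. A gate is *complete* if all of its ports are active. It is *perfect* if, in addition, none of its sites lies in a small component.

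Suppose that every site lies in a small or a giant component. For a complete gate $g$, let $T_g$ be the set of wires in which its site lies in the giant. Among the small components that contain its sites, let $n^0_g$ have an even and $n^1_g$ an odd number of active cells. We define
$$c_g=1+2n^0_g-2n^1_g .$$
This integer is odd, so $|c_g|\ge1$. Let $Y_0$ be the set of complete gates with $c_g<0$. Let $P$ be the set of wires that have a giant with an odd number of active cells, and put
$$D=P\,\triangle\,\bigl(\triangle_{g\in Y_0}T_g\bigr).$$
An edge of $J$ is *marked* if one of its wires is in $D$.

**Lemma 4.2** *With probability at least $\frac12$, observations drawn from $B_J$ are* good*, that is, they have the following four properties.*

*a. All alarms are false.*

*b. Every site lies in a small or a giant component.*

*c. There is a perfect gate of every kind.*

*d. At most a fraction $\eta/3$ of the edges of $J$ are unmarked.*

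**Proof.** We have already seen that property *a* fails with probability at most $\frac18$.

Cells are active independently. A link cell is active with probability $\alpha=2s\varepsilon(1-\varepsilon)^{2s-1}$, where $s\varepsilon\le\alpha\le\frac12$. A link therefore fails to be open with probability
$$q=(1-\alpha)^{s^2}\le e^{-s^3\varepsilon}=e^{-\lambda}\le\tfrac14 .$$
No link that leaves a component is open. For $j\le|Q|/2$, a given node thus lies in a component of exactly $j$ nodes with probability at most $(8e)^{j}q^{hj}\le4^{-j}$. Hence property *b* fails with probability at most $\Sigma\cdot\frac43\cdot4^{-L}\le\frac18$.

By the same bound, a site lies in a small component with probability at most $\frac13$. This event depends only on the links within distance $L$ of the site, so these events are independent for different sites. Independently of them, a port is active with probability $(s+1)\varepsilon(1-\varepsilon)^s\ge\frac32\varepsilon$. Gates are therefore perfect independently, each with probability at least $\varepsilon^{3k}$. There are at most $8^k\nu$ kinds, so property *c* fails with probability at most
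$$8^k\nu\,(1-\varepsilon^{3k})^M\le\frac{8^k\nu}{\varepsilon^{3k}M}\le\tfrac18 .$$

Now condition on the set of open links, on the activity of all ports, and on the number of active cells of every link outside the giants. This information decides properties *b* and *c*. Suppose that both hold. Then every wire has a giant, and $Y_0$ and all sets $T_g$ are determined. The numbers of active cells on the links of the giants are still independent, each being conditioned only on being positive.

Unconditionally, such a number is odd with probability $\frac12\bigl(1-(1-2\alpha)^{s^2}\bigr)$, which lies between $\frac12(1-q)$ and $\frac12$. Given that it is positive, it is thus odd with probability between $\frac12$ and $\frac23$. It follows that the wires belong to $D$ independently, each with probability at least $\frac13$. An edge is then unmarked with probability at most $(\frac23)^k\le\eta/24$. By Markov's inequality, property *d* fails with conditional probability at most $\frac18$. The four bounds add up to $\frac12$. □

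**Lemma 4.3** *Let the observations be good. From any $a_X$ with $\Pr(a_X\wedge a_O)>(1-\tau)\cdot\mathrm{MAP}$, a vertex cover of $J$ of size at most $(1+\eta)\,\mathrm{vc}(J)$ can be computed in polynomial time.*

**Proof.** Let $z$ cells be active, and put $\beta=\varepsilon^z(1-\varepsilon)^{|X|-z}$. Jointly with $a_O$, a placement of total penalty $c$ has probability $\beta(1-\tau)^c\ge\frac78\beta$. Any other assignment that agrees with the indicators has at least $z+2$ true roots, and so has probability at most $\beta/9$. Penalties are integers, so $a_X$ is a placement of least penalty.

Such a placement sends either all or none of the ports of a gate to the exit. Otherwise, moving the ports from the exit to rooms would save $6k+1$ and cost at most $2\cdot3k$. Let $Y$ be the set of gates whose exit is used. By Lemma 4.1 and property *b*, the set $Y$ minimises
$$\sum_{g\in Y}c_g+2\,\bigl|P\,\triangle\,(\triangle_{g\in Y}T_g)\bigr|$$
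over all sets of complete gates, since this expression differs from the least penalty for $Y$ by a constant. Substitute $Z=Y\triangle Y_0$ and subtract the constant $\sum_{g\in Y_0}c_g$. We find that $Z$ minimises
$$\mathrm{val}(Z)=\sum_{g\in Z}|c_g|+2\,|D_Z|,\qquad\text{where } D_Z=D\,\triangle\,(\triangle_{g\in Z}T_g).$$

Let $U$ be a minimum vertex cover. We can partition $D$ into sets $T(u)\subseteq\Omega(u)$, $u\in U$. For each non-empty $T(u)$, take a perfect gate $g$ of kind $(u,T(u))$. It has $c_g=1$ and $T_g=T(u)$. These gates form a set of value at most $|U|$, and hence $\mathrm{val}(Z)\le\mathrm{vc}(J)$.

We now select the vertex $u$ for each gate of kind $(u,T)$ in $Z$, and one end of the edge of each wire in $D_Z$. These are at most $\mathrm{val}(Z)$ vertices. Every wire of $D$ lies in $D_Z$ or in some $T_g$ with $g\in Z$, so all marked edges are covered. We finally add one end of each unmarked edge. As $J$ has at most $3\,\mathrm{vc}(J)$ edges, property *d* shows that this adds at most $\eta\,\mathrm{vc}(J)$ vertices. □

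**Proposition 4.4** *There are absolute constants $C$ and $d_0$ such that the following holds for all fixed $d\ge d_0$ and $0<\xi<1$. Unless NP = RP, no randomised polynomial-time algorithm solves the* MPA$(d,Cd^{-3})$ *problem within a factor $2^{n^{1-\xi}}$ with error $\frac12$. This remains true for two-layer networks in which all roots have the same prior and two children.*

**Proof.** Let $s=\lfloor d/19\rfloor$ and $C=20^3\lambda$. For large $d$, the conditions of Section 4.1 hold and $s\ge d/20$. The network $B_J$ then has degree at most $d$ and fault rate at most $Cd^{-3}$.

Suppose that the algorithm exists. Given $(J,r)$, let $B_J$ have $n_0$ variables, and take $R=(8n_0/\tau)^{\lceil1/\xi\rceil}$ disjoint copies of it. The resulting network has polynomial size $n=Rn_0$, and $n^{1-\xi}\le n_0R^{1-\xi}\le\tau R/8$. We draw observations from this network and run the algorithm. We then attempt the computation of Lemma 4.3 in every copy, and accept if it yields a vertex cover of size at most $(1+\eta)r$.

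We never accept if $\mathrm{vc}(J)>(1+\eta)r$. Suppose that $\mathrm{vc}(J)\le r$. By Lemma 4.2 and Chebyshev's inequality, at least $R/4$ copies have good observations, except with probability at most $4/R\le\frac14$. With probability at least $\frac14$, this happens and the algorithm succeeds as well. In that case the algorithm cannot have lost a factor $1-\tau$ in every good copy, because
$$(1-\tau)^{R/4}\le2^{-\tau R/4}<2^{-n^{1-\xi}} .$$
Lemma 4.3 thus applies to some copy, and we accept. Sampling the observations with fair coins adds an exponentially small error only. We conclude that NP = RP. □

## 5 AN ALGORITHM BELOW THE CRITICAL RATE

We return to general networks. Given the observations, every set $F\subseteq X$ is the set of faulty variables of exactly one assignment $a$, which is found by visiting the variables in topological order. We write
$$g_i(F)=\Pr(a_i\mid a_{\pi(i)}),\qquad W_t(F)=\prod_{i\le t}g_i(F),\qquad X_t=X\cap\{1,\ldots,t\}.$$
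By Definition 3.2, $g_i(F)$ depends only on $F\cap S_i$, and $S_i$ is a clique of $H$ that contains $i$. The number $W_t(F)$ is the probability of the values of the first $t$ variables, and depends only on $F\cap X_t$. We call $F$ *$t$-optimal* if $F\subseteq X_t$ and $F$ maximises $W_t$. The $n$-optimal sets are thus the MPAs. From now on, connectedness and neighbourhoods refer to $H$.

Like the procedure of [3], our algorithm follows the topological order. Instead of backtracking, it keeps a single optimal set and repairs it locally after each new variable, in the manner of iterative compression [11].

> **procedure** LOCAL-MPA($B,O,a_O,\ell$)
> $\quad F:=\emptyset$;
> $\quad$**for** $t:=1$ **to** $n$ **do**
> $\qquad$among all $D\subseteq X_t$ for which $D\cup\{t\}$ is connected and has size at most $\ell$,
> $\qquad\quad$choose one that maximises $W_t(F\triangle D)$;
> $\qquad$**if** this maximum is 0 **then return** *failure* **endif**;
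> $\qquad F:=F\triangle D$
> $\quad$**endfor**;
> $\quad$**return** the assignment with fault set $F$.

Its analysis rests on an exchange property.

**Lemma 5.1** *Let $F,F'\subseteq X$, and let $K\subseteq F\triangle F'$ be such that no edge of $H$ joins $K$ to the rest of $F\triangle F'$. Then, for all $t$,*
$$W_t(F\triangle K)\cdot W_t(F'\triangle K)=W_t(F)\cdot W_t(F').$$

**Proof.** As $S_i$ is a clique, the set $S_i\cap(F\triangle F')$ is either disjoint from $K$ or contained in $K$. In the first case, flipping $K$ leaves $g_i(F)$ and $g_i(F')$ unchanged. In the second case it swaps them. □

**Lemma 5.2** *Let $\Pr(a_O)>0$ and let $F$ be $(t-1)$-optimal. Then there is a $t$-optimal set $F'$ for which $(F\triangle F')\cup\{t\}$ is connected.*

**Proof.** Choose a $t$-optimal $F'$ that minimises $|F\triangle F'|$. Suppose that $(F\triangle F')\cup\{t\}$ has a connected component $K$ that does not contain $t$. Then $K\cap S_t=\emptyset$, so $g_t(F'\triangle K)=g_t(F')$. Lemma 5.1 for $t-1$ now gives
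$$W_{t-1}(F\triangle K)\cdot W_t(F'\triangle K)=W_{t-1}(F)\cdot W_t(F')>0 .$$
By optimality, neither factor on the left exceeds its counterpart on the right. Hence $F'\triangle K$ is $t$-optimal too, which contradicts the choice of $F'$. □

It remains to show that the repair is small. Draw a full assignment from the network. Let $E$ be its set of faulty variables and put $E_t=E\cap X_t$. Conditioning in topological order shows that, for every $S\subseteq X$,
$$\Pr(S\subseteq E)\le\varepsilon^{|S|}. \tag{1}$$
We call a non-empty set $K$ of variables *$t$-suspect* if there is a $D\subseteq K\cap X_t$ with
$$W_t(E_t\triangle D)\ge W_t(E_t)\qquad\text{and}\qquad|(E_t\triangle D)\cap K|\ge\tfrac13(|K|-1). \tag{2}$$
The next bound holds whatever the tables of the observed variables are.

**Lemma 5.3** *A fixed set $K$ is $t$-suspect with probability at most $4\,(4\varepsilon^{1/3})^{|K|-1}$.*

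**Proof.** Fix $D$. An assignment to the first $t$ variables is described by its observed values and its fault set. Keep the former and flip the latter on $D$. This map is a bijection on these assignments. It takes each assignment that satisfies (2) to one that is at least as probable and has at least $\frac13(|K|-1)$ faults in $K$. By (1), all assignments of the latter sort together have probability at most $2^{|K|}\varepsilon^{(|K|-1)/3}$. The same bound therefore holds for the event (2). Summing over the at most $2^{|K|}$ sets $D$ gives the result. □

**Proposition 5.4** *Fix $d\ge1$ and $0<\varepsilon\le(22d)^{-3}$. Let $\rho=4ed\,\varepsilon^{1/3}<\frac12$ and $\gamma=\log(ed)/\log(1/\rho)$. For every $0<\delta\le\frac12$, a deterministic algorithm solves the* MPA$(d,\varepsilon)$ *problem with error $\delta$, using*
$$O\bigl(n\cdot(n/\delta)^{\gamma}\cdot\log^{O(1)}(n/\delta)\bigr)$$
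*arithmetic operations. Its running time is polynomial in the size of the input and $1/\delta$.*

**Proof.** We run LOCAL-MPA with $\ell=\lceil\log(16n/\delta)/\log(1/\rho)\rceil$. Suppose that step $t$ is the first step that does not produce an optimal set. Let $F$ be the $(t-1)$-optimal set with which it starts, and let $F'$ be as in Lemma 5.2. The procedure did not examine $F'$, so $(F\triangle F')\cup\{t\}$ has more than $\ell$ elements.

Let $K$ be the connected component of $E_t\cup F\cup F'\cup\{t\}$ that contains $t$. Then $|K|>\ell$, and one of the three sets $E_t$, $F'$ and $F$ contains at least $\frac13(|K|-1)$ elements of $K$.

- If it is $E_t$, then $K$ is $t$-suspect with $D=\emptyset$.
- If it is $F'$, take $D=(E_t\triangle F')\cap K$. No edge joins $D$ to the rest of $E_t\triangle F'$, so Lemma 5.1 gives $W_t(E_t\triangle D)\,W_t(F'\triangle D)=W_t(E_t)\,W_t(F')>0$. Since $F'$ is $t$-optimal, we have $W_t(E_t\triangle D)\ge W_t(E_t)$. Moreover, $(E_t\triangle D)\cap K=F'\cap K$. Hence $K$ is $t$-suspect.
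- If it is $F$, the same argument with $D=(E_{t-1}\triangle F)\cap K$ shows that $K$ is $(t-1)$-suspect.

By Lemma 5.3, the probability that some step fails is therefore at most
$$n\sum_{j>\ell}(ed)^{j-1}\cdot2\cdot4\,(4\varepsilon^{1/3})^{j-1}\le16n\rho^{\ell}\le\delta .$$

For fixed $d$, the scopes and the graph $H$ are found in linear time. Each step examines $O((ed)^{\ell-1})=O((n/\delta)^\gamma)$ sets. They can be listed by increasing size, with an overhead polynomial in $\ell$ per set. To compare them, it suffices to compute the ratios $W_t(F\triangle D)/W_{t-1}(F)$. In such a ratio, all factors $g_i$ with $i\notin N[D\cup\{t\}]$ cancel. Only $O(\ell)$ table entries remain, and each is determined by one scope. This bounds both the number of operations and the lengths of the numbers involved. □

Propositions 4.4 and 5.4 reach the exponent 3 from opposite sides. In the algorithm, a repair involves three sparse sets: the true faults, the old optimum and the new optimum. In the construct, an active cell has about $d$ options, each of which meets about $d$ other cells, each of which is active with probability about $d\varepsilon$.

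## 6 POSTERIOR PROBABILITIES

For inference, two sparse sets suffice, and this raises the tractable rate to order $d^{-2}$. We compare two independent configurations along their cluster of disagreements, an idea of J. van den Berg [12]. Disagreements between equilibrium configurations have recently been used for sampling by A. Galanis and D. Štefankovič [13]. We turn the comparison into a linear program, following the approach of A. Moitra [14].

Fix $t$, a variable $v$ and an integer $\ell\ge1$. Let $\mu$ be the distribution of $E_t$ given the observations among the first $t$ variables, so that $\mu(F)$ is proportional to $W_t(F)$. Below, $K$ ranges over the connected sets of size at most $\ell$ that contain $v$, and $b,b'$ range over the subsets of $N[K]\cap X_t$. Let $\mu_K$ be the distribution of $F\cap N[K]$ under $\mu$. Let $w_K(b)$ be the product of the factors $g_i(b)$ with $i\le t$ and $S_i\cap K\neq\emptyset$. The scopes of these factors lie in $N[K]$, and the other factors do not depend on $F\cap K$. Hence, for some function $f_K$,
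$$\mu_K(b)=w_K(b)\cdot f_K(b\setminus K). \tag{3}$$

The unknowns of our program are probability distributions $m_K$ on the sets $b$. There are two sorts of constraint:

a. $m_K$ is the marginal of $m_{K'}$ whenever $K\subseteq K'$;

b. $m_K(b)\,w_K(b')=m_K(b')\,w_K(b)$ whenever $b\triangle b'\subseteq K$.

The program minimises
$$\sigma(m)=\sum_{|K|=\ell}m_K\bigl(\{b: b\text{ contains at least half of }K\setminus\{v\}\}\bigr).$$
By (3), the true marginals $\mu_K$ form a feasible solution.

**Lemma 6.1** *For an optimal solution $m$, the total variation distance between $m_{\{v\}}$ and $\mu_{\{v\}}$ is at most $2\sigma(\mu)$. Over the observations, $\mathbb E\,\sigma(\mu)\le(2ed\sqrt\varepsilon)^{\ell-1}$.*

**Proof.** Consider the following random process. Start with $K=\{v\}$, and draw $b$ from $m_K$ and $b'$ from $\mu_K$ independently. While $|K|<\ell$ and $b\triangle b'$ has an element outside $K$, add the least such element to $K$. Then extend $b$ and $b'$ independently to the new $N[K]$, according to the conditional distributions given by $m_K$ and $\mu_K$.

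By constraint *a*, the process passes through a state $(K,b,b')$ with probability $m_K(b)\mu_K(b')$ if the rule for growing $K$ leads to that state, and with probability 0 otherwise. This rule depends on $b\triangle b'$ only. A final state with $|K|<\ell$ has $b\triangle b'\subseteq K$. By constraint *b* and (3), it is exactly as probable as the final state $(K,b',b)$.

Now take any event about the faults in $N[\{v\}]$. The difference between its probabilities under $m_{\{v\}}$ and $\mu_{\{v\}}$ is the expected difference of its indicators at the final $b$ and $b'$. The final states with $|K|<\ell$ cancel in this expectation. In a final state with $|K|=\ell$ we have $K\setminus\{v\}\subseteq b\cup b'$, so $b$ or $b'$ contains at least half of this set. These states thus have total probability at most $\sigma(m)+\sigma(\mu)\le2\sigma(\mu)$.

The average of $\mu$ over the observations is the prior distribution of $E_t$. By (1), each of the at most $(ed)^{\ell-1}$ terms of $\sigma(\mu)$ therefore has expectation at most $2^{\ell-1}\varepsilon^{(\ell-1)/2}$. □

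**Proposition 6.2** *For every fixed $d$, there is a deterministic algorithm, polynomial in the size of the input and $1/\delta$, with the following property. Let $0<\delta<1$, and let $a_O$ be drawn from a network of degree at most $d$ and fault rate at most $(11d)^{-2}$. With probability at least $1-\delta$, the algorithm computes $\Pr(a_O)$ within a factor $1\pm\delta$, and the posterior probabilities of all variables within an additive error $\delta$.*

**Proof.** We have $2ed\sqrt\varepsilon<\frac12$. Take the least $\ell$ with $4n\cdot2^{1-\ell}\le\delta^2/2$. The programs then have size $2^{O(d\ell)}$, and can be solved in polynomial time.

The value of $v\in X$ is determined by the faults in $N[\{v\}]$. The program for $v$ with $t=n$ thus yields its posterior probability with an error $\theta_v$ for which $\mathbb E\,\theta_v\le2\cdot2^{1-\ell}$.

For $v\in O$, let $q_v$ be the probability of its observed value given the earlier observations, so that $\Pr(a_O)=\prod_{v\in O}q_v$. The number $q_v$ is the mean of $g_v$ under the distribution $\mu$ for $t=v-1$. The corresponding program yields it with error at most $\theta_v=2\sigma(\mu)$. This bound depends on the earlier observations only. Given these, the expectation of $1/q_v$ is at most 2, because $v$ has two values. Hence $\mathbb E(\theta_v/q_v)\le4\cdot2^{1-\ell}$.

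By Markov's inequality, $\sum_{v\in X}\theta_v+\sum_{v\in O}\theta_v/q_v\le\delta/2$ with probability at least $1-\delta$. All posterior probabilities are then accurate enough. The product of the estimates of the $q_v$ lies between $1-\delta/2$ and $e^{\delta/2}\le1+\delta$ times $\Pr(a_O)$. □

For $d\ge\max(d_0,121C)$, this algorithm applies to the very networks on which Proposition 4.4 shows the MPA problem to be hard.

## 7 CONCLUSIONS

For observations drawn from a binary network of large fixed degree $d$, the MPA problem passes from tractable to intractable at a fault rate of order $d^{-3}$, provided that NP ≠ RP. Below this rate, a best explanation is found with high probability regardless of treewidth, even when it contains a linear number of faults. Above it, not even a rough approximation can be guaranteed, although approximate inference stays tractable up to order $d^{-2}$.

Three questions remain open. Our bounds on the critical rate differ by a large constant factor. We have not shown that the order $d^{-2}$ is optimal for inference. Finally, LOCAL-MPA does not certify its answer, and we do not know up to which rate optimality can also be certified.
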